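# RATE-OPTIMAL DISTRIBUTION-FREE CONFIDENCE INTERVALS FOR $\mathbb P(X<Y)$ WITH LAPLACE ERRORS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Independent variables $X$ and $Y$ are observed with standard Laplace errors, in samples of sizes $n\ge m$. We construct a finite-sample confidence interval for $\mathbb P(X<Y)$ that is valid for every pair of distributions. If the densities satisfy $f_X\in H^1$ and $f_Y\in L^2$, its expected length is at most of order $n^{-2/11}m^{-4/99}$ for $n\le m^{20/9}$, and $m^{-1/2}+\{n^{-1}\log(enm^{-20/9})\}^{1/5}$ for larger $n$. No valid interval has a smaller order at any pair whose densities are bounded below on a common interval. We also find the optimal order at smooth, overlapping interior pairs when validity is required only on the class $\mathfrak F_{\beta,C}$, $\beta>1/2$, used by Trong and Nguyen. This order is $m^{-1/2}$ for all $n\ge m$ exactly when $\beta\ge5/4$.

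**Keywords.** Deconvolution, Laplace error, honest confidence interval, unequal sample sizes.

## 1. INTRODUCTION

Let $X$ and $Y$ be independent real random variables with unknown laws $\mu$ and $\nu$. We seek a confidence interval for
$$\theta:=\mathbb P(X<Y)\tag{1}$$
based on the observations
$$X'_j=X_j+\zeta_j,\quad Y'_l=Y_l+\eta_l,\qquad j=1,\dots,n;\ l=1,\dots,m.\tag{2}$$
Here $X_j\sim\mu$, $Y_l\sim\nu$, the errors have density $g(x)=e^{-|x|}/2$, and all these variables are independent. We assume $n\ge m\ge3$. If $m>n$, one replaces $(X,Y)$ by $(-Y,-X)$.

The parameter $\theta$ is the area under the ROC curve of a diagnostic marker and the reliability of a stress–strength system. Its estimation from contaminated data was studied by Coffin–Sukhatme [3] and Kim–Gleser [9]. Dattner [5] obtained optimal rates for supersmooth errors, and Trong et al. [15] treated compactly supported errors. For Laplace errors, Trong–Nguyen [14] proved consistency of a regularized estimator. They also bounded its root mean square error over a class $\mathfrak F_{\beta,C}$, defined in (9) below, by a power of the sample sizes with exponent smaller than $1/20$.

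Such a bound gives an error bar only to someone who knows $\beta$ and $C$. We ask how accurately the data alone can certify $\theta$, and how much is gained by knowing the class. Two nearby point masses show that an interval valid for all $(\mu,\nu)$ cannot be short everywhere. The question is therefore how short it can be at ordinary pairs, such as two normal laws. We know of no earlier work on it. The closest results concern one sample: estimation of a distribution function (Dattner et al. [6]), quadratic functionals and testing (Butucea [2]), and asymptotic intervals for linear functionals of a mixing law (Ignatiadis–Wager [7]).

We answer both questions up to constant factors, for all $n\ge m$, at sufficiently regular overlapping pairs. The answer for unequal samples is unexpected. Balancing the bias and variance of a pairwise average gives the length $(nm)^{-1/9}+m^{-1/2}$, and this is polynomially too long when $n=m^a$ with $1<a<7/2$.

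Several tools come from earlier work. Bounding a remainder by estimating a quadratic functional follows Robins–van der Vaart [13], and our quadratic statistics are split-sample versions of those in [2]. Liu et al. [10] study a Cauchy–Schwarz bound on the bias of a bilinear functional. In their setting the bias cannot be bounded from above without assumptions; here the positivity of $\mu$ and $\nu$ makes this possible. The lower bounds use the testing argument of Low [11] and the mixture method of Ingster–Suslina [8], with two functions perturbed jointly as in Robins et al. [12]. The logarithmic transition is of the kind known in sparse signal detection (Baraud [1], Collier et al. [4]).

We write $f^{\mathcal F}(t)=\int e^{itx}f(x)\,dx$, $H^s$ for the $L^2$ Sobolev space, and $|S|$ for Lebesgue measure. For $k\in C_c^\infty(\mathbb R)$, put $\bar k(x)=\int_{-\infty}^xk$ and $k_b=b^{-1}k(\cdot/b)$. The constants in $\lesssim$ and $\asymp$ never depend on $n$, $m$ or the bandwidths. The notation $A=O_P(B)$ is always uniform: for every $\varepsilon>0$ there is $C_\varepsilon$, independent also of $(\mu,\nu)$, with $\mathbb P(|A|>C_\varepsilon B)\le\varepsilon$. We fix $\alpha\in(0,1/2)$ and call an interval $I$ *honest* on a class if $\mathbb P(\theta\in I)\ge1-\alpha$ for every pair in that class.

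## 2. MAIN RESULTS

The observations have densities $p=\mu*g$ and $q=\nu*g$, both bounded by $1/2$. Let $L\varphi=\varphi-\varphi''$. For smooth $\varphi$ that is bounded together with its derivatives,
$$g*L\varphi=\varphi .\tag{3}$$

To state the rate, put $\delta=m^{-2/9}$, $\kappa=n\delta^{10}=nm^{-20/9}$, and
$$\lambda=\begin{cases}\kappa^{1/11},&\kappa\le1,\\ \log(e\kappa),&\kappa>1,\end{cases}\qquad \rho=\Big(\frac\lambda n\Big)^{1/5},\qquad r_{n,m}=m^{-1/2}+\rho .$$
Thus
$$r_{n,m}\asymp\begin{cases}n^{-2/11}m^{-4/99},& m\le n\le m^{20/9},\\ \{n^{-1}\log(enm^{-20/9})\}^{1/5},& m^{20/9}\le n\le m^{5/2}\log m,\\ m^{-1/2},& n\ge m^{5/2}\log m.\end{cases}$$
Direct calculation gives
$$n^{-2/9}\le\rho\le\delta,\qquad\rho\lesssim n^{-1/7},\qquad\rho=\delta^2(\lambda/\kappa)^{1/5},\qquad \lambda=\delta\rho^{-1/2}\ \text{ if }\kappa\le1.\tag{4}$$

Our interval is built from two kinds of statistics. Let $\hat p,\hat q$ be the empirical measures of the samples (2). For $k\in C_c^\infty$ and $b\in(0,1]$, set
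$$\hat T(k)=\frac1{nm}\sum_{j,l}(L^2\bar k)(Y'_l-X'_j),\qquad \hat V(k,b)=\frac{1+\|\hat p*Lk'\|_2}{\sqrt m}+\frac{\|\hat q*Lk'\|_2}{\sqrt n}+\frac1{\sqrt{nmb^7}} .\tag{5}$$
By (3), $\hat T(k)$ is unbiased for $T(k):=\mathbb E\,\bar k(Y-X)$.

Next, let $\hat p_1,\hat p_2$ be the empirical measures of two disjoint subsamples of size $N$ from one of the samples. For $\psi\in C_c^\infty$ and a Borel set $S$, set
$$\hat Q(\psi,S)=\Big|\int_S(\hat p_1*\psi)(\hat p_2*\psi)\Big|+e(\psi,S),\qquad e(\psi,S)=\frac{\|\psi\|_1^2+\|\psi\|_1\|\psi\|_2\min(1,|S|)^{1/2}}N.\tag{6}$$

Fix an even probability density $K\in C_c^\infty$ that is positive exactly on $(-1,1)$ and nonincreasing on $[0,\infty)$. Take
$$h=\rho,\quad w=n^{-1/7},\quad k^\pm=(K_w*K_h)(\cdot\pm2h),\quad D=\bar K_h-\bar K_w,\quad\psi=LD,$$
where $\bar K_b$ is the primitive of $K_b$. The construction has three steps.

1. Take three disjoint subsamples of size $\lfloor n/3\rfloor$ from the $X'_j$, with empirical measures $\hat p_0,\hat p_1,\hat p_2$. Put $S=\mathbb R$ if $\kappa\le1$, and $S=\{|\hat p_0*\psi|>\tau h\}$ if $\kappa>1$. The constant $\tau$ depends only on $K$ and is fixed in Section 4.
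2. Compute $\hat Q=\hat Q(\psi,S)$ from $\hat p_1,\hat p_2$. Compute $\hat G=\hat Q(LK_\delta,\mathbb R)$ from two halves of the $Y'_l$.
3. Put $\hat V=\hat V(k^+,w)=\hat V(k^-,w)$, $\hat R=h+(\delta\hat G\hat Q/h)^{1/2}$, and
$$\hat I=\big[\hat T(k^-)-C_\alpha(\hat V+\hat R),\ \hat T(k^+)+C_\alpha(\hat V+\hat R)\big].\tag{7}$$

The interval is empty if its endpoints are reversed.

**Proposition 2.1** There is a constant $C_\alpha$, depending only on $\alpha$ and $K$, such that $\hat I$ is honest on the class of all pairs of probability laws, for all $n\ge m\ge3$.

**Proposition 2.2** If $X$ and $Y$ have densities with $\|f_X\|_{H^1}\le M$ and $\|f_Y\|_2\le M$, then $\mathbb E|\hat I|\le C'r_{n,m}$, where $C'$ depends only on $\alpha$, $K$ and $M$.

The interval does not use $M$. We say that $\mu$ and $\nu$ *overlap* if there are $c_0>0$ and an interval $J$ of positive length such that
$$\mu(E)\ge c_0|E|\quad\text{and}\quad\nu(E)\ge c_0|E|\qquad\text{for all Borel }E\subset J.\tag{8}$$

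**Theorem 2.3** Suppose that $(\mu,\nu)$ satisfies (8). Every interval $I$ that is honest on the class of all pairs satisfies
$$\mathbb E_{\mu,\nu}|I|\ge c\,r_{n,m},$$
where $c>0$ depends only on $\alpha,J,c_0$. Consequently, at every overlapping pair with $f_X\in H^1$ and $f_Y\in L^2$, the least possible expected length has order $r_{n,m}$, and $\hat I$ attains it.

The alternatives in the proof differ from $(\mu,\nu)$ by functions in $C_c^\infty$, so the lower bound is not caused by atoms or ties.

For $n=m$ the optimal order is $n^{-2/9}$. For $m\le n\le m^{20/9}$ it is smaller than $(nm)^{-1/9}$ by the factor $(m/n)^{7/99}$. Informally, the smaller sample cannot exclude that $\nu$ is concentrated on about $1/\delta$ narrow spikes, but it can exclude a stronger concentration. The larger sample must then rule out bumps of height and width $h$ in the distribution function of $X$, located at those spikes. This is a sparse detection problem with $1/\delta$ signals among $1/h$ positions.

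We now turn to the class used in [14, 15]. For $\beta>1/2$ and $C>0$, let
$$\mathcal N(f_1,f_2)=\int|f_1^{\mathcal F}(t)||f_2^{\mathcal F}(t)|(1+t^2)^\beta dt,\qquad\mathfrak F_{\beta,C}=\{\text{pairs of densities with }\mathcal N(f_X,f_Y)\le C\}.\tag{9}$$
Put
$$r^{(\beta)}_{n,m}=m^{-1/2}+\min\Big\{(nm)^{-\frac{2\beta+1}{4\beta+9}},\ (nm^{2/9})^{-\frac{4\beta+2}{8\beta+11}}\Big\}.$$

**Theorem 2.4** Let $\beta>1/2$ and $C>0$.

(a) There is an interval $I$, honest on $\mathfrak F_{\beta,C}$, such that $\mathbb E|I|\lesssim r^{(\beta)}_{n,m}$ whenever $\|f_X\|_{H^2}\le M$ and $\|f_Y\|_{H^1}\le M$. The constant depends only on $\alpha,\beta,C,M$.

(b) Suppose that $f_X,f_Y\in H^{2\beta+2}$ overlap and that $\mathcal N(f_X,f_Y)<C$. Every interval that is honest on $\mathfrak F_{\beta,C}$ has $\mathbb E|I|\gtrsim r^{(\beta)}_{n,m}$ at this pair. The constant depends only on $\alpha,\beta,C$ and the pair.

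For $n=m$ the order is $n^{-1/2}+n^{-(4\beta+2)/(4\beta+9)}$. Hence, at the pairs in (b), length of order $m^{-1/2}$ is attainable for all $n\ge m$ if and only if $\beta\ge5/4$.

## 3. CONCLUSIONS

With Laplace errors, $\mathbb P(X<Y)$ admits a confidence interval that needs no assumption for its validity and still shrinks polynomially when $f_X\in H^1$ and $f_Y\in L^2$. At such pairs, provided that they overlap, its expected length has the optimal order for every $n\ge m$, including the logarithmic transition. Theorem 2.4 measures what is gained at smooth overlapping interior pairs by assuming $\mathfrak F_{\beta,C}$. The results concern orders of magnitude. The constant $C_\alpha$ can be computed from the proofs, but it is conservative.

## 4. PROOFS

Proposition 2.1 rests on three lemmas.

**Lemma 1** Let $0<b\le1$, and let $k\in C_c^\infty$ satisfy $\|k\|_1\lesssim1$ and $\|k^{(i)}\|_2\lesssim b^{-i-1/2}$ for $i=1,3$. Put
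$$V=m^{-1/2}(1+\|\mu*k'\|_2)+n^{-1/2}\|\nu*k'\|_2+(nmb^7)^{-1/2}.$$
Then $\operatorname{Var}\hat T(k)\lesssim V^2$, $\mathbb E\hat V(k,b)\lesssim V$, and $\hat T(k)-T(k)=O_P(\hat V(k,b))$.

*Proof.* Let $W=(L^2\bar k)(Y'_1-X'_1)$. The Hoeffding decomposition gives
$$\operatorname{Var}\hat T(k)\le\frac{\operatorname{Var}\mathbb E(W\mid Y_1')}m+\frac{\operatorname{Var}\mathbb E(W\mid X_1')}n+\frac{\mathbb EW^2}{nm}.$$
By (3), $\mathbb E(W\mid Y'_1=y)=(\mu*\bar k)(y)-(\mu*k')(y)$. Since $|\bar k|\lesssim1$ and $q\le1/2$, the first numerator is $\lesssim1+\|\mu*k'\|_2^2$. Likewise the second is $\lesssim1+\|\nu*k'\|_2^2$. Moreover $L^2\bar k=\bar k-2k'+k'''$, and $Y_1'-X_1'$ has density at most $1/2$, so $\mathbb EW^2\lesssim b^{-7}$. This proves the variance bound.

By (3) again,
$$\mathbb E\|\hat p*Lk'-\mu*k'\|_2^2\le\|Lk'\|_2^2/n\lesssim b^{-7}/n,$$
and the same holds for $\hat q,\nu,m$. Therefore $\mathbb E|\hat V(k,b)-V|\lesssim(nmb^7)^{-1/2}$. The right side is a summand of both $V$ and $\hat V(k,b)$. Hence $\mathbb E\hat V(k,b)\lesssim V$ and $V=O_P(\hat V(k,b))$. Chebyshev's inequality completes the proof. ∎

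**Lemma 2** Let the subsamples in (6) have density $p\le1/2$, let $S$ be fixed, and put $Q=\int_S(p*\psi)^2$. Then $Q=O_P(\hat Q(\psi,S))$ and $\mathbb E\hat Q(\psi,S)\lesssim Q+e(\psi,S)$, with constants independent of $\psi$ and $S$.

*Proof.* Let $Z\sim p$, and let $\Gamma$ be the covariance operator of $1_S\psi(\cdot-Z)$ in $L^2(\mathbb R)$. Young's inequality gives $\|\Gamma\|\le\|\psi\|_1^2/2$. Also
$$\operatorname{tr}\Gamma\le\int_Sp*\psi^2\le\|\psi\|_2^2\min(1,|S|).$$
Write $u=1_S(p*\psi)$ and $e=e(\psi,S)$. The integral in (6) has mean $Q$ and variance
$$\frac2N\langle\Gamma u,u\rangle+\frac{\operatorname{tr}\Gamma^2}{N^2}\le eQ+e^2 .$$
The bound on the expectation follows. With probability at least $1-t^{-2}$ we have $Q\le\hat Q(\psi,S)+t(\sqrt{eQ}+e)$. This implies $Q\le(2+2t+t^2)\hat Q(\psi,S)$, since $e\le\hat Q(\psi,S)$. ∎

The next lemma uses the positivity of $\nu$. It controls $\nu$ at scales finer than $\delta$, where direct estimation is too noisy.

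**Lemma 3** For $0<h\le\delta$, we have $\|\nu*K_h\|_2^2=O_P(\delta\hat G/h)$. If $f_Y\in L^2$, then $\mathbb E\hat G\lesssim1+\|f_Y\|_2^2$.

*Proof.* The function $K*K$ is even and nonincreasing on $[0,\infty)$. Hence
$$h\|\nu*K_h\|_2^2=\mathbb E\,(K*K)\big((Y_1-Y_2)/h\big)$$
is nondecreasing in $h$, and $\|\nu*K_h\|_2^2\le(\delta/h)\|\nu*K_\delta\|_2^2$. Now apply Lemma 2 with $q*LK_\delta=\nu*K_\delta$. Since $\|LK_\delta\|_1\lesssim\delta^{-2}$ and $\|LK_\delta\|_2\lesssim\delta^{-5/2}$, we have $e(LK_\delta,\mathbb R)\lesssim\delta^{-9/2}/m=1$. ∎

**Proof of Proposition 2.1.** The function $\bar K_h*K_h$ is the distribution function of a density on $[-2h,2h]$. Thus
$$(\bar K_h*K_h)(z-2h)\le1_{\{z>0\}}\le(\bar K_h*K_h)(z+2h).$$
Put $\Delta=\mu*D=p*\psi$, and let $\nu^\pm=(\nu*K_h)(\cdot\mp2h)$, which are probability densities. Taking $z=Y-X$ and writing $\bar K_h=\bar K_w+D$, we obtain
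$$T(k^-)+R^-\le\theta\le T(k^+)+R^+,\qquad R^\pm:=\int\Delta\,\nu^\pm .\tag{10}$$
Lemma 1 applies to $k^\pm$ with $b=w$, by Young's inequality. It gives $\hat T(k^\pm)-T(k^\pm)=O_P(\hat V)$.

It remains to bound $R^\pm$. Since $\psi=D-K_h'+K_w'$ and $h\lesssim w\le1$,
$$\|\psi\|_\infty\lesssim h^{-2},\qquad\|\psi\|_1\lesssim h^{-1},\qquad\|\psi\|_2^2\lesssim h^{-3}.\tag{11}$$
Apply the Cauchy–Schwarz inequality, Lemma 2 conditionally on $S$, and Lemma 3. They give
$$\int_S|\Delta|\nu^\pm\le\Big(\int_S\Delta^2\Big)^{1/2}\|\nu*K_h\|_2=O_P\big((\delta\hat G\hat Q/h)^{1/2}\big).$$
If $\kappa\le1$, then $S^c$ is empty. If $\kappa>1$, put $\hat\Delta=\hat p_0*\psi$. On $S^c$ we have $|\Delta|\le\tau h+|\hat\Delta-\Delta|$. For every $y$,
$$\mathbb E|\hat\Delta(y)-\Delta(y)|^2\lesssim h^{-3}/n=h^2/\lambda\le h^2 .$$
Hence $\mathbb E\int_{S^c}|\Delta|\nu^\pm\lesssim h$. Altogether $R^\pm=O_P(\hat R)$. By (10) and a union bound, (7) is honest for a sufficiently large $C_\alpha$. ∎

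**Proof of Proposition 2.2.** Constants may now depend on $M$. The density of $Y-X$ is bounded by $M^2$, so $|T(k^+)-T(k^-)|\le4M^2h$. In Lemma 1 we have $\|\mu*(k^\pm)'\|_2\le M$, $\|\nu*(k^\pm)'\|_2\lesssim1/w$ and $nw^7=1$. By (4), $V\lesssim m^{-1/2}+n^{-5/14}\lesssim r_{n,m}$. It therefore suffices to prove $\mathbb E\hat R\lesssim r_{n,m}$.

The function $D$ is odd, so $\int D=0$ and
$$\|\Delta\|_2\le\|f_X'\|_2\int|xD(x)|\,dx\lesssim w^2 .\tag{12}$$
We claim that
$$\mathbb E\,e(\psi,S)\lesssim w^4+h^3/\delta .\tag{13}$$
By (11) and $nh^5=\lambda$,
$$e(\psi,S)\lesssim h^3/\lambda+h^{5/2}\lambda^{-1}\min(1,|S|)^{1/2}.$$
The first term is at most $h^3/\delta$, since $\lambda\ge\delta$. If $\kappa\le1$, the second equals $h^3/\delta$ by (4).

Suppose that $\kappa>1$, so that $\lambda>1$. By (11), there is a constant $C_1$ such that $\pi:=h^3(p*\psi^2)/C_1$ satisfies $\pi\le1$ and $\int\pi\le1$. The variable $(\lambda/h)(\hat\Delta-\Delta)(y)$ is a sum of independent centred terms. Each is bounded by a constant times $\lambda h^{-3}/n=h^2\le1$, and their total variance is $\lesssim\lambda\pi(y)$. Thus, for a constant $C_2$ depending only on $K$,
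$$\mathbb E\cosh\{(\lambda/h)(\hat\Delta-\Delta)(y)\}\le e^{C_2\lambda\pi(y)}\le1+\pi(y)e^{C_2\lambda}.$$
Fix $\tau=2(C_2+1)$. Markov's inequality, applied to $\cosh-1$, gives
$$\mathbb P\{|\hat\Delta-\Delta|(y)>\tau h/2\}\lesssim\pi(y)e^{-\lambda}.$$
By (12), the set $\{|\Delta|>\tau h/2\}$ has measure $\lesssim w^4/h^2$. Integrating in $y$, we get
$$\mathbb E|S|\lesssim w^4/h^2+e^{-\lambda}\le w^4/h^2+h/\delta^2,$$
because $h/\delta^2=(\lambda/\kappa)^{1/5}\ge e^{-\lambda}$. Consequently
$$h^{5/2}\lambda^{-1}\mathbb E|S|^{1/2}\lesssim h^{3/2}\lambda^{-1}w^2+h^3/\delta .$$
Since $h^{3/2}/\lambda\le n^{-3/10}\le w^2$, this proves (13).

Lemmas 2 and 3, together with (12) and (13), now give
$$\mathbb E\hat R\lesssim h+(\delta/h)^{1/2}w^2 .$$
If $\kappa\le1$, then $h^3=(\delta/n)^{6/11}\ge\delta w^4$, so the last term is at most $h$. If $\kappa>1$, then $h\ge n^{-1/5}$, and the last term is at most
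$$m^{-1/9}n^{-13/70}\le(m^{-1/2})^{2/9}(n^{-1/5})^{7/9}\le r_{n,m}.\qquad∎$$

Both lower bounds come from the following construction. We identify a function with the signed measure of which it is the density.

**Lemma 4** Let $(\mu_0,\nu_0)$ satisfy (8). Let $0<h\le\ell\le1$ and $A,B\in(0,1]$. Put $\Lambda=nA^2h^5$, and assume that
$$mB^2\ell^{9/2}\le1,\qquad\Lambda^2e^{\Lambda/10}h/\ell^2\le200 .\tag{14}$$
There is $\varepsilon_0>0$, depending only on $\alpha,J,c_0$, such that for each $\varepsilon\in(0,\varepsilon_0]$ there are random functions $u,v\in C_c^\infty(J)$ with the following properties.

(i) For every realization, $\mu_1=\mu_0+Lu$ and $\nu_1=\nu_0+Lv$ are probability laws. For each fixed $s\ge0$,
$$\|u\|_2+\|v\|_2\lesssim\varepsilon,\qquad\|Lu\|_{H^s}\lesssim\varepsilon Ah^{-s}(h/\ell)^{1/2},\qquad\|Lv\|_2\lesssim\varepsilon B(\ell/h)^{1/2}.$$

(ii) If $I$ is honest on the class of all the pairs $(\mu_i,\nu_{i'})$, $i,i'\in\{0,1\}$, obtained in this way, then $\mathbb E_{\mu_0,\nu_0}|I|\gtrsim\varepsilon^2ABh$.

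The implied constants do not depend on $\varepsilon,h,\ell,A,B,n,m$.

*Proof.* We may assume $|J|\le1$. The densities $p_0=\mu_0*g$ and $q_0=\nu_0*g$ are bounded below on $J$.

*Construction.* Fix two functions supported in $[-1,1]$ and with integral zero.

- $U_1$ is smooth, odd, nonnegative on $(-\infty,0]$, and equal to $-x$ on $[-\frac12,\frac12]$.
- $U_2$ is smooth away from $0$ and equal to $-|x|/2$ on $[-\frac12,\frac12]$.

Divide $J$ into $N=\lceil1/\ell\rceil$ cells of length $6a$, so that $a\asymp\ell$. Put $d=\eta ha/\ell$, where $\eta\le1/2$ is a small constant chosen below. Then $d\le\eta a$ and $d\asymp h$. Define
$$u^0=d^2U_1(\cdot/d),\qquad v^0=\{a^2U_2(\cdot/a)\}*K_{d/2}.$$
Let $\xi_1,\dots,\xi_N$ be independent, with $\xi_j$ uniform on the middle third of cell $j$. Set
$$u_j=u^0(\cdot-\xi_j)-\mathbb Eu^0(\cdot-\xi_j),\qquad v_j=v^0(\cdot-\xi_j)-\mathbb Ev^0(\cdot-\xi_j),$$
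$$u=\varepsilon A\sum_ju_j,\qquad v=\varepsilon B\sum_jv_j .$$
The functions $u_j,v_j$ are supported inside cell $j$ and have integral zero.

The function $Lu^0$ is bounded by a constant. The kink of $U_2$ gives $Lv^0=aK_{d/2}+O(1)$. Since the density of $\xi_j$ is at most $1/(2a)$, it follows that
$$Lu_j=O(1),\qquad Lv_j=aK_{d/2}(\cdot-\xi_j)+O(1),\tag{15}$$
with constants independent of $\eta$. The spike in (15) is nonnegative. By (8), $\mu_1$ and $\nu_1$ are therefore probability laws for small $\varepsilon$.

By scaling and Jensen's inequality,
$$\|u_j\|_2^2\lesssim d^5,\qquad\|v_j\|_2^2\lesssim a^5,\qquad\|(Lu_j)^{(i)}\|_2^2\lesssim d^{1-2i},\qquad\|Lv_j\|_2^2\lesssim a^2/d .$$
Summing over the cells, and interpolating for noninteger $s$, proves (i).

*Separation.* Write $\theta_{ii'}$ for the value of $\theta$ at $(\mu_i,\nu_{i'})$. By bilinearity,
$$\Xi:=\theta_{11}-\theta_{10}-\theta_{01}+\theta_{00}=\int\Big(\int_{-\infty}^yLu\Big)Lv(y)\,dy .$$
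The primitive of $Lu^0$ is
$$\Psi(x)=d^3\bar U_1(x/d)-d\,U_1'(x/d).$$
It is supported in $[-d,d]$, is $O(d)$, and is at least $d$ on $[-d/2,d/2]$. The primitive of $Lu_j$ is supported in cell $j$ and equals $\Psi(\cdot-\xi_j)+O(d^2/a)$. By (15), cell $j$ thus contributes at least $\varepsilon^2AB(ad-C_3d^2)$ to $\Xi$, where $C_3$ is independent of $\eta$. Choosing $\eta\le1/(2C_3)$, we get
$$\Xi\ge\varepsilon^2AB\,Nad/2=:3t,\qquad t\asymp\varepsilon^2ABh .$$
For every $\xi$, one of the three differences $|\theta_{ii'}-\theta_{00}|$ is at least $t$. We can therefore fix $(i,i')\ne(0,0)$ such that the event $E=\{|\theta_{ii'}-\theta_{00}|\ge t\}$ has probability at least $1/3$.

*Indistinguishability.* By (3), the observed densities under $\mu_1$ and $\nu_1$ are $p_0+u$ and $q_0+v$. Let $\mathcal L_\xi$ be the likelihood ratio of the data under $(\mu_i,\nu_{i'})$ with respect to their law $\mathbb P_0$ under $(\mu_0,\nu_0)$. Let $\tilde\xi$ be an independent copy of $\xi$. Then
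$$Z:=\mathbb E_0\,\mathcal L_\xi\mathcal L_{\tilde\xi}=\Big(1+\sum_ja_j\Big)^{in}\Big(1+\sum_jb_j\Big)^{i'm},$$
where
$$a_j=\varepsilon^2A^2\int\frac{u_j\tilde u_j}{p_0},\qquad b_j=\varepsilon^2B^2\int\frac{v_j\tilde v_j}{q_0}.$$
Both bases are nonnegative. The pairs $(a_j,b_j)$ are independent and centred, with $|na_j|\lesssim\varepsilon^2\Lambda$ and $|mb_j|\lesssim\varepsilon^2mB^2\ell^5$.

The variable $a_j$ is obtained from $\varepsilon^2A^2\int u^0(\cdot-\xi_j)u^0(\cdot-\tilde\xi_j)/p_0$ by centring in each argument, which does not increase the second moment. This integral vanishes unless $|\xi_j-\tilde\xi_j|\le2d$. Hence
$$\mathbb E(na_j)^2\lesssim\varepsilon^4\Lambda^2h/\ell .$$
We use $e^x\le1+x+x^2e^{|x|}$, $N\le2/\ell$ and (14). For small $\varepsilon$ they give
$$\prod_j\mathbb Ee^{4na_j}\le\exp\big(C_4\varepsilon^4\Lambda^2e^{C_4\varepsilon^2\Lambda}h/\ell^2\big)\le e^{C_5\varepsilon^4},\qquad\prod_j\mathbb Ee^{4mb_j}\le\exp\big(C_4\varepsilon^4m^2B^4\ell^9\big)\le e^{C_5\varepsilon^4}.$$
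By the Cauchy–Schwarz inequality, $\mathbb EZ^2\le e^{C_5\varepsilon^4}$. Also $\mathbb EZ=\mathbb E_0(\mathbb E_\xi\mathcal L_\xi)^2\ge1$. Therefore $\mathbb E(Z-1)^2\lesssim\varepsilon^4$.

Let $\mathbb P_E$ be the mixture of the laws of the data over $\xi$ conditioned on $E$. Then
$$\chi^2(\mathbb P_E,\mathbb P_0)=\mathbb E\big[Z-1\,\big|\,\xi\in E,\ \tilde\xi\in E\big]\le9\,\mathbb E|Z-1|\lesssim\varepsilon^2 .$$
So the total variation distance between $\mathbb P_E$ and $\mathbb P_0$ is $O(\varepsilon)$.

*Length.* With $\mathbb P_E$-probability at least $1-\alpha$, the interval $I$ contains a point at distance at least $t$ from $\theta_{00}$. With $\mathbb P_0$-probability at least $1-\alpha$, it contains $\theta_{00}$. Hence $\mathbb P_0(|I|\ge t)\ge1-2\alpha-O(\varepsilon)$, which proves (ii). ∎

**Proof of Theorem 2.3.** Apply Lemma 4 with $\ell=\delta$, $h=\rho$ and $A=B=1$. Then $\Lambda=\lambda$ and $m\ell^{9/2}=1$. By (4), the second expression in (14) is at most $e^{1/10}$ if $\kappa\le1$. If $\kappa>1$, it equals $\lambda^{11/5}e^{1/5-\lambda/10}$, which is below $200$. Thus $\mathbb E|I|\gtrsim\rho$.

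For the parametric term, fix a nonzero $\phi\ge0$ in $C_c^\infty(J)$, and put
$$\nu_1=\nu+\varepsilon m^{-1/2}\phi' .\tag{16}$$
For small $\varepsilon$ this is a probability law. It changes $\theta$ by $\varepsilon m^{-1/2}\int\phi\,d\mu\gtrsim\varepsilon m^{-1/2}$ in absolute value. By (8), $|\nu_1-\nu|\lesssim\varepsilon m^{-1/2}\nu$, and the same inequality holds after convolution with $g$. The $\chi^2$-divergence between the two laws of the data is therefore $O(\varepsilon^2)$. The last step of the proof of Lemma 4 gives $\mathbb E|I|\gtrsim m^{-1/2}$.

The final assertion follows from Propositions 2.1 and 2.2. ∎

**Proof of Theorem 2.4.** Put $\sigma=2\beta+1$ and $x=n\delta^{2\sigma+5/2}$, and define
$$h_1=(nm)^{-\frac1{2\sigma+7}}=\delta x^{-\frac1{2\sigma+7}},\qquad h_2=(\delta/n)^{\frac2{4\sigma+7}}=\delta x^{-\frac2{4\sigma+7}},\qquad h=\min(h_1,h_2).$$
Then $r^{(\beta)}_{n,m}=m^{-1/2}+h^\sigma$. If $x\le1$, then $h=h_1\ge\delta$. If $x>1$, then $h=h_2<\delta$.

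(a) Choose an even $F\in C_c^\infty(-\frac12,\frac12)$ with integral one whose moments of orders $1,\dots,\lceil\sigma\rceil$ vanish. Then $|F|\lesssim K$ and $|1-F^{\mathcal F}(t)^2|\lesssim|t|^\sigma$. The bounded, compactly supported function $\bar F_h*F_h-1_{(0,\infty)}$ has a Fourier transform of modulus $|1-F^{\mathcal F}(ht)^2|/|t|$. Parseval's identity gives, uniformly on $\mathfrak F_{\beta,C}$,
$$|\theta-T(F_h*F_h)|\lesssim h^\sigma\mathcal N(f_X,f_Y)\lesssim h^\sigma .\tag{17}$$
Let $w=n^{-1/7}$. Below, $C''$ is a large constant depending only on $\alpha,\beta,C$.

Suppose first that $h\ge\min(\delta,w)$. Take $k=F_h*F_h$ and the interval
$$\hat T(k)\pm C''\{\hat V(k,h)+h^\sigma\}.$$
It is honest by Lemma 1 and (17). The term $(nmh^7)^{-1/2}$ equals $h^\sigma$ if $h\ge\delta$, and is at most $m^{-1/2}$ if $h\ge w$. Under the stated norm bounds, the other terms of $V$ are $\lesssim m^{-1/2}$. Lemma 1 then gives the required length.

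Suppose next that $h<\min(\delta,w)$, so that $h=h_2$. Put $k=F_w*F_h$, $D=\bar F_h-\bar F_w$ and $\psi=LD$. The bounds (11) hold again. Since $|F|\lesssim K$,
$$|T(F_h*F_h)-T(k)|=\Big|\int(\mu*D)(\nu*F_h)\Big|\lesssim\|p*\psi\|_2\,\|\nu*K_h\|_2 .$$
Compute $\hat Q(\psi,\mathbb R)$ from two halves of the $X'_j$. By Lemmas 1–3 and (17), the interval
$$\hat T(k)\pm C''\big\{\hat V(k,w)+h^\sigma+(\delta\hat G\,\hat Q(\psi,\mathbb R)/h)^{1/2}\big\}$$
is honest.

Under the stated norm bounds, $\mathbb E\hat V(k,w)\lesssim m^{-1/2}$ and $\mathbb E\hat G\lesssim1$. The moments of $D$ of orders $0$ and $1$ vanish, so $\|\mu*D\|_2\lesssim w^3\|f_X''\|_2$. Since $w^6=1/(nw)\le h^{-5/2}/n$, Lemma 2 gives $\mathbb E\hat Q(\psi,\mathbb R)\lesssim h^{-5/2}/n$. The last term of the half-length therefore has expectation $\lesssim(\delta h^{-7/2}/n)^{1/2}=h^\sigma$. This proves (a).

(b) The functional $\mathcal N$ is subadditive in each argument, and $\mathcal N(f_X,\phi')<\infty$. So the alternative (16) lies in $\mathfrak F_{\beta,C}$ for small $\varepsilon$, and $\mathbb E|I|\gtrsim m^{-1/2}$. If $h<\delta^2$, then $h^\sigma\le\delta^4\le m^{-1/2}$ and we are done.

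Otherwise we apply Lemma 4 with the following parameters.

- If $x\le1$, take $\ell=h$, $A=(nh^{9/2})^{-1/2}$ and $B=(mh^{9/2})^{-1/2}$. Then $A\le B\le1$, because $h\ge\delta$, and $\Lambda=h^{1/2}$.
- If $x>1$, take $\ell=\delta$, $A=h^{\sigma-1}$ and $B=1$. Then $\Lambda=\delta h^{-1/2}\le1$.

In both cases $mB^2\ell^{9/2}=1$, $\Lambda\le1$ and $\Lambda^2h/\ell^2=1$, so (14) holds. In both cases also $AB=h^{2\beta}$.

The Cauchy–Schwarz inequality and Lemma 4(i) give
$$\mathcal N(Lu,f_Y)\lesssim\|u\|_2\|f_Y\|_{H^{2\beta+2}}\lesssim\varepsilon,\qquad\mathcal N(f_X,Lv)\lesssim\|f_X\|_{H^{2\beta+2}}\|v\|_2\lesssim\varepsilon,$$
$$\mathcal N(Lu,Lv)\lesssim\|Lu\|_{H^{2\beta}}\|Lv\|_2\lesssim\varepsilon^2ABh^{-2\beta}=\varepsilon^2 .$$
Since $\mathcal N(f_X,f_Y)<C$, all the perturbed pairs belong to $\mathfrak F_{\beta,C}$ for a small $\varepsilon$ independent of $n,m$. Lemma 4(ii) yields $\mathbb E|I|\gtrsim ABh=h^\sigma$. ∎
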